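# On the optimal covariance of $X$ in $AX=XB$ under inexactly known noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hand-eye calibration amounts to solving $AX=XB$ from $k$ noisy pairs of rigid motions. Its accuracy is usually reported by a first-order covariance, computed from noise covariances that are taken as exact. We determine the best asymptotic covariance, in the local minimax sense, when the noise covariances may vary from pair to pair within a tolerance, however small. The pairs are independent, and the noise on both $A$ and $B$ is Gaussian in the Lie algebra, tapered at half-turns. We prove that exactly twelve linearly independent residuals are unbiased. They give the optimal covariance at every noise level, and a non-iterative estimator that attains it without any noise input. For noise of size $\sigma\to0$ and smoothly distributed motions, the first-order covariance is optimal if $k\sigma^2\to0$. It is unattainable in every direction if $k\sigma^2\to\infty$ and $\sigma^2\log k\to0$. Finally, under mild regularity conditions, no solver that fits the translation by minimizing a fixed nonnegative per-pair cost is consistent throughout the model.

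## I. Introduction

A camera fixed to a robot hand can guide the robot only once the rigid transformation $X$ between the two is known. Each motion $A$ of the hand, seen by the camera as a motion $B$, gives an equation $AX=XB$. Many solvers exist, see e.g. [2]–[6].

Nguyen and Pham [1] argued that a solver should also deliver the covariance of $X$, and derived it to first order from the covariances of $A$ and $B$. This paper addresses the underlying question: what is the smallest covariance that *any* method can achieve, and when does first-order propagation give it?

### Motivations

The covariance of $X$ serves to certify tolerances and to decide how many measurements to take. Both uses meet two difficulties.

- The input covariances are never exact. In the real experiments of [1], the noise on $A$ is neglected and the noise on $B$ is assumed to be the same for all pairs. Actual errors depend on the robot configuration and on the viewpoint.
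- Linearization neglects biases of order $\sigma^2$, while the reported standard deviation is of order $\sigma/\sqrt k$. For large $k$ the biases must be removed, and it is not clear whether this can be done, or at what cost in variance.

### Related works

Brookshire and Teller [7] derive a Cramér–Rao bound for calibration from motion, for given noise covariances. Ha [8] and Ulrich and Hillemann [9] give estimators that account for noise on both sides. Chen *et al.* [10] stress how hard that noise is to model, and use an empirical uncertainty measure instead. To our knowledge, no matching upper and lower bounds have been proved for $AX=XB$ when the noise covariances are uncertain.

Each pair brings its own unknown true motion, so this is a Neyman–Scott problem [11]. In geometric fitting, the first-order covariance is known as the Kanatani–Cramér–Rao bound [12], and the scale $k\sim\sigma^{-2}$ appears in the analysis of particular circle fits [13].

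We borrow several ideas. The link between unbiased estimating functions and efficiency is classical [14], [15]. The optimal combination of *given* moment equations is due to Hansen [16] and Chamberlain [17]. Our initial estimate is a Procrustes fit over the dual numbers, related to the dual-tensor method of [18] and to spherical regression with errors in variables [19]. Constraining a cost through its gradient is known as Osband's principle [20]. The new ingredient is a *complete* list of the moment equations of $AX=XB$.

### Contribution and organization of the paper

In the model of Section II, we prove the following.

1. The unbiased residuals form a space of dimension twelve (Theorem 1).
2. If the rotation axes are not all parallel, these residuals give the local minimax covariance at every noise level, and an explicit estimator attains it (Theorem 2).
3. For small noise, smoothly distributed motions and $\log k=o(\sigma^{-2})$, there is a transition at $k\sim\sigma^{-2}$. Below it, the first-order covariance is optimal. Above it, the optimum is an explicit, strictly larger matrix (Theorem 3).
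4. Every regular nonnegative per-pair cost that uses the measured translations is inconsistent for some $X$ and some law of the motions (Theorem 4).

Section II sets up the model. Section III derives the results, and Section IV evaluates them on an example. Section V discusses their scope. The two longest proofs are in the appendices.

## II. Background

### A. Formulation of the problem with dual quaternions

Let $\mathbb D=\mathbb R[\varepsilon]$ with $\varepsilon^2=0$, and write any dual object as $q=q_r+\varepsilon q_d$. A dual quaternion $q\in\mathbb D^4\cong\mathbb R^8$ has a scalar part $q_0$, a vector part $\vec q=\operatorname{vec}q$, and a conjugate $q^*=q_0-\vec q$. Dot and cross products are extended $\mathbb D$-bilinearly. We write $|q|$ for the Euclidean norm, $[t]$ for the matrix of $t\times{}$, and $\vee$ for the inverse of $[\ ]$.

The group $\mathcal Q=\{q:q\cdot q=1\}$ covers $SE(3)$ twice [5]. The motion $(R,t)$ corresponds to $\pm(1+\varepsilon t/2)r$, where $r$ is the quaternion of $R$. Twists are vectors $\xi\in\mathbb D^3\cong\mathbb R^6$, the motion $\exp(\xi)$ corresponds to $e^{\xi/2}$, and
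$$\mathrm{Ad}_q\,\xi=q\xi q^*=(I+\varepsilon[t])R\,\xi .$$
Densities on $\mathcal Q$ refer to Haar measure. Since $\mathcal Q$ is a connected analytic manifold spanning $\mathbb R^8$, the eight coordinates are linearly independent on each of its nonempty open subsets.

Motions with rotation angle less than $\pi$ are identified with $\mathcal O=\{q\in\mathcal Q:(q_0)_r>0\}$. We denote by $a,b\in\mathcal O$ the measured $A,B$, by $m\in\mathcal O$ the true motion of the hand, and by $x$ a dual quaternion of $X$. Set
$$c=xbx^*.$$
Without noise, $AX=XB$ reads $a=c=m$. The reflection through $m$ is
$$s_m(q)=mq^*m=2(m\cdot q)\,m-q. \tag{1}$$
It preserves dot products and exchanges $e^{\xi/2}m$ with $e^{-\xi/2}m$.

### B. Representation of the uncertainties

We use Gaussian twists with full $6\times6$ covariances, as in [21]. The sign of a quaternion is ambiguous at a half-turn, so we taper the noise there. Fix a smooth function $\chi:\mathcal Q\to[0,1]$ of $(q_0)_r$, positive on $\mathcal O$ and zero elsewhere. It may, for instance, equal 1 up to rotation angles of $179^\circ$.

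For $m\in\mathcal O$ and $\Sigma\succ0$, let $K_{m,\Sigma}$ be the law of $e^{\xi/2}m$, where $\xi$ has a density on $\{|\xi_r|<\pi\}$ proportional to
$$\exp\left(-\tfrac12\xi^\top\Sigma^{-1}\xi\right)\chi(e^{\xi/2}m)^2\,\chi(e^{-\xi/2}m)^2 .$$
We use three properties of $a\sim K_{m,\Sigma}$.

- **(P1)** The law is invariant under $s_m$. By (1), $\mathbb Ea=\lambda m$, where $\lambda=\mathbb E(m\cdot a)\in\mathbb D$ and $\lambda_r>0$.
- **(P2)** $xax^*$ has the law $K_{xmx^*,\,\mathrm{Ad}_x\Sigma\,\mathrm{Ad}_x^\top}$.
- **(P3)** The square root of the density is smooth in $(m,\Sigma,a)$. It and its derivatives have Gaussian decay in $|a|$, locally uniformly in $(m,\Sigma)$. Also, $\mathbb E|a|^p\le C_p|m|^p$ for $\Sigma$ in any compact set of positive definite matrices.

To see (P3), note from (1) that the taper vanishes unless $(m\cdot a)_r>0$, so the logarithm is smooth on its support. The taper depends only on $\xi_r$, so $\xi_d$ is conditionally Gaussian.

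The $k$ pairs are independent. For each one, a hidden triple $z=(m,\Sigma_A,\Sigma_B)$ is drawn from an unknown law $W$. Given $z$, the measurements
$$a\sim K_{m,\Sigma_A},\qquad b\sim K_{x^*mx,\Sigma_B}$$
are independent.

We assume $\Sigma_A\in\mathcal C_A$ and $\Sigma_B\in\mathcal C_B$. These *tolerance sets* are nonempty, open and relatively compact in the cone of positive definite matrices. They may be arbitrarily small. We also assume $\int|m|^2dW<\infty$, and use the distance $\|W'-W\|=\int|m|^2\,d|W'-W|$. A law of $m$ is *nondegenerate* if $\vec m_r$ is not confined to a line through the origin, that is, if the rotation axes are not all parallel.

### C. Lower bounds on the covariance

The error of an estimator is $e(\hat X,X)=\log(\hat XX^{-1})\in\mathbb R^6$. Fix a loss $\ell(v)=\min(|Cv|^2,L)$, with arbitrary $L>0$ and invertible $C$. Let $\bar\ell(\Sigma)$ be its mean under $N(0,\Sigma)$.

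The following lemma combines standard tools, cf. [22].

**Lemma 1.** *Let $r_{k,h}(y,z)$, $h\in\mathbb R^6$, be square roots of probability densities on a product of $\sigma$-finite spaces. Suppose that, in $L^2$ and for every $h$,*
$$r_{k,0}\to r,\qquad \sqrt k\,(r_{k,h}-r_{k,0})\to\tfrac12(h^\top v)\,r .$$
*Let $\bar v=\mathbb E[v\mid y]$ under $r^2$, and suppose that $\mathcal I=\mathbb E\,\bar v\bar v^\top$ is invertible. Then any statistics $T_k$ of $k$ independent copies of $y$ satisfy*
$$\sup_{H\text{ finite}}\ \liminf_k\ \max_{h\in H}\ \mathbb E_{k,h}\,\ell(T_k-h)\ge\bar\ell(\mathcal I^{-1}).$$

*Proof.* The root density of $y$ is $\bar r_{k,h}(y)=\|r_{k,h}(y,\cdot)\|_2$. The norm is 1-Lipschitz, and continuously differentiable away from zero. Dominated convergence along subsequences therefore gives $\sqrt k(\bar r_{k,h}-\bar r_{k,0})\to\frac12(h^\top\bar v)\bar r$ in $L^2$.

It follows that $U=2(\bar r_{k,h}/\bar r_{k,0}-1)$ is asymptotically linear in $h$, satisfies Lindeberg's condition, and has $k\mathbb EU^2\to h^\top\mathcal Ih$ and $k\mathbb EU\to-h^\top\mathcal Ih/4$. As in the proof of [15, Thm. 7.2], the log-likelihood ratios equal $h^\top V_k-\frac12h^\top\mathcal Ih+o_P(1)$, with $V_k\Rightarrow N(0,\mathcal I)$. For such experiments, the claimed inequality is the Hájek–Le Cam minimax theorem [23, Thm. 3.11.5]. ∎

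We call $\bar v$ the *observed score*. We apply the lemma with true value $X_{k,h}=\exp(\sigma h/\sqrt k)X$ and $T_k=\sqrt k\,e(\hat X,X)/\sigma$, where $\sigma\le1$. Since $\ell$ is continuous and constant outside a ball, $\ell(T_k-h)-\ell(\sqrt k\,e(\hat X,X_{k,h})/\sigma)\to0$ uniformly in $\hat X$.

Below, a statement $\lim_{\delta\to0}\lim_k\mathcal R_k(\delta)=c$ means that it holds with both $\liminf_k$ and $\limsup_k$.

## III. Derivation of the optimal covariance of $X$

### A. The unbiased residuals

The calibration loop can be closed in two orders, $A\,(XBX^{-1})^{-1}$ and $(XBX^{-1})^{-1}A$. Keep the vector parts of both:
$$\psi(a,c)=2\begin{pmatrix}\operatorname{vec}(ac^*)\\ \operatorname{vec}(c^*a)\end{pmatrix}
=2\begin{pmatrix}c_0\vec a-a_0\vec c-\vec a\times\vec c\\ c_0\vec a-a_0\vec c+\vec a\times\vec c\end{pmatrix}\in\mathbb R^{12}. \tag{2}$$
The twelve components are linearly independent. They span the forms
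$$a_r^\top Uc_d+a_d^\top Uc_r+a_r^\top Vc_r,\qquad U,V\in\mathbb R^{4\times4}\text{ skew}. \tag{3}$$
Since $\psi$ is $\mathbb D$-bilinear, (P1) and (P2) give, at the true $X$,
$$\mathbb E[\psi\mid z]=\lambda\lambda'\,\psi(m,m)=0. \tag{4}$$
No linearization is involved. The key fact is that there are no other such identities.

**Theorem 1.** *Let $\mathcal C,\mathcal C'$ be nonempty open sets of positive definite $6\times6$ matrices, and let $f:\mathcal O^2\to\mathbb R$ be measurable. Then $f$ is integrable with mean zero under $K_{m,\Sigma}\otimes K_{m,\Sigma'}$, for almost every $(m,\Sigma,\Sigma')\in\mathcal O\times\mathcal C\times\mathcal C'$, if and only if $f$ is almost everywhere a linear combination of the components of $\psi$.*

The proof is in Appendix A. In a vector space, every bounded odd function of $a-c$ would be unbiased. The finite dimension comes from the curvature of the group.

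### B. Covariance at a fixed noise level

Replacing $X$ by $\exp(\theta)X$ changes $c$ by $\theta\times\vec c$ to first order. Define $G\in\mathbb R^{12\times6}$, $\Omega$ and $\Sigma^*$ by
$$G\theta=\mathbb E\,\psi(a,\theta\times\vec c),\qquad \Omega=\mathbb E\,\psi\psi^\top,\qquad \Sigma^*=(G^\top\Omega^{-1}G)^{-1}. \tag{5}$$

The matrix $\Omega$ is invertible because $(a,c)$ has a density. For $G$, consider the dual matrix
$$N=\mathbb E\,\vec a\,\vec c^{\,\top}=\mathbb E\,\lambda\lambda'\,\vec m\,\vec m^\top .$$
It is symmetric, and for nondegenerate motions $N_r$ is positive semidefinite of rank at least two. The two halves of $G\theta$ differ by $4\,\mathbb E\,\vec a\times(\theta\times\vec c)=4(\operatorname{tr}N\,I-N)\theta$. The real part of this last matrix is positive definite, so $G$ has rank six.

The estimator has two steps. It is defined arbitrarily if a matrix to be inverted is singular.

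*Step 1.* Form the dual matrix $\Pi=\frac1k\sum_i\vec a_i\vec b_i^{\,\top}$. Compute $\hat X_0=(\hat R_0,\hat t_0)$ by a singular value decomposition and a linear solve:
$$\hat R_0=\arg\max_{R\in SO(3)}\operatorname{tr}(\Pi_rR^\top),\qquad \hat N=\Pi_r\hat R_0^\top,$$
$$\hat t_0=(\operatorname{tr}\hat N\,I-\hat N)^{-1}(\Pi_d\hat R_0^\top-\hat R_0\Pi_d^\top)^\vee .$$
The matrix $\hat N$ is symmetric, so $\hat N[t]+[t]\hat N=[(\operatorname{tr}\hat N\,I-\hat N)t]$. Hence $\hat X_0$ makes $\sum_i\vec a_i\vec c_i^{\,\top}$ symmetric, that is,
$$\textstyle\sum_i\vec a_i\times\vec c_i=0. \tag{6}$$

*Step 2.* Let $\bar\psi,\hat G,\hat\Omega$ be the sample versions of $\mathbb E\psi,G,\Omega$ at $\hat X_0$. Set
$$\hat\Sigma=(\hat G^\top\hat\Omega^{-1}\hat G)^{-1},\qquad \hat X=\exp\big(-\hat\Sigma\,\hat G^\top\hat\Omega^{-1}\bar\psi\big)\,\hat X_0. \tag{7}$$

Neither step needs noise covariances or a weighting between rotation and translation.

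**Theorem 2.** *Fix $X$ and a law $W$ as in Section II-B, with nondegenerate motions.*

*(a) Under any sequence of true parameters $(X_k,W_k)\to(X,W)$, the estimator (7) satisfies $\sqrt k\,e(\hat X,X_k)\Rightarrow N(0,\Sigma^*)$, and $\hat\Sigma\to\Sigma^*$ in probability.*

*(b) Let*
$$\mathcal R_k(\delta)=\inf_{\tilde X}\ \sup_{|e(X',X)|\le\delta,\ \|W'-W\|\le\delta}\mathbb E_{X',W'}\,\ell\big(\sqrt k\,e(\tilde X,X')\big),$$
*where the infimum is over all estimators. Then $\lim_{\delta\to0}\lim_k\mathcal R_k(\delta)=\bar\ell(\Sigma^*)$.*

Thus $\Sigma^*/k$ is the optimal asymptotic covariance. By (a), $\hat\Sigma/k$ also gives asymptotically exact confidence ellipsoids from a single dataset.

*Proof of (a).* By (P3) and dominated convergence, the first two moments of $ab^\top$ converge, and the squared residuals at $X_k$ are uniformly integrable. With (4), Lindeberg's theorem gives $\sqrt k\,\bar\psi(X_k)\Rightarrow N(0,\Omega)$.

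Next, $\Pi\to N(I+\varepsilon[t])R$ in probability. At this limit Step 1 has the unique output $X$ and is continuous, so $\theta_0=e(\hat X_0,X_k)\to0$. The left side of (6), divided by $k$, is $O_P(k^{-1/2})$ at $X_k$, and its derivative tends to an invertible matrix. Hence $\theta_0=O_P(k^{-1/2})$.

Moving from $X_k$ to $\hat X_0$ changes the $i$-th residual by $O(|\theta_0|(|a_i|+|b_i|))$. Therefore $\hat\Omega\to\Omega$. Also $\hat G\to G$, and $\bar\psi(\hat X_0)=\bar\psi(X_k)+G\theta_0+o_P(k^{-1/2})$. Substituting into (7) cancels $\theta_0$ and leaves
$$e(\hat X,X_k)=-\Sigma^*G^\top\Omega^{-1}\bar\psi(X_k)+o_P(k^{-1/2}).\qquad∎$$

*Proof of (b).* The upper bound follows from (a) by a diagonal argument.

For the lower bound, fix $\delta$, and let $x_\theta$ represent $\exp(\theta)X$. By (P3), for $|\theta|\le1$, the first two $\theta$-derivatives of the root density of $K_{x_\theta^*mx_\theta,\Sigma_B}$ have $L^2$ norms at most $F(z)$, for a locally bounded function $F$.

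Restrict $W$ to a large compact set, normalize, and mix in a small amount of a sufficiently fast decaying positive density on $\mathcal O\times\mathcal C_A\times\mathcal C_B$. This gives laws $W'$, arbitrarily close to $W$, which dominate Lebesgue measure and satisfy $\int F^2dW'<\infty$. Since $\Sigma^*$ is continuous in $W$, it suffices to prove the bound at such a $W'$.

Take a bounded function $\gamma(z)\in\mathbb R^6$ of mean zero, and consider the submodel
$$\big(\exp(\theta)X,\ (1+\theta^\top\gamma)\,W'\big).$$
The root density of $(a,b,z)$ is differentiable in $L^2$ at $\theta=0$. Its score is $v+\gamma$, where $v$ is the score given $z$. Differentiating (4) gives $\mathbb E\,\psi v^\top=-G$. So the orthogonal projection of $\mathbb E[v\mid a,b]$ on the span of $\psi$ is $-G^\top\Omega^{-1}\psi$.

Now let $f(a,b)\in L^2$ have mean zero and be orthogonal to every $\mathbb E[\gamma\mid a,b]$. Then $\mathbb E[f\mid z]=0$ for almost every $z$. By Theorem 1 and (P2), $f$ lies in the span of $\psi$. Hence the functions $\mathbb E[\gamma\mid a,b]$ approximate every centered function orthogonal to $\psi$.

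We may therefore choose $\gamma$ so that the observed score is arbitrarily close to $-G^\top\Omega^{-1}\psi$. Its covariance is then arbitrarily close to $G^\top\Omega^{-1}G$, and Lemma 1 concludes. ∎

### C. Covariance at small noise

Let $a=e^{\sigma\xi/2}m$ and $c=e^{\sigma\eta/2}m$. For nominal covariances $\Sigma_A,\Sigma_B\succ0$, put
$$M=\mathrm{Ad}_m,\qquad J=M-I,\qquad Z=\begin{pmatrix}I\\M^{-1}\end{pmatrix},\qquad S=\Sigma_A+\mathrm{Ad}_x\Sigma_B\mathrm{Ad}_x^\top .$$
Expanding (2) gives
$$\psi=\sigma Z(\xi-\eta)+O(\sigma^2),\qquad \psi(a,\theta\times\vec c)=ZJ\theta+O(\sigma)|\theta|. \tag{8}$$
First-order propagation, applied jointly to rotation and translation, predicts the covariance $\sigma^2\Sigma_{\rm fo}/k$. The small-noise form of (5) is $\sigma^2\Sigma_0^*/k$. Here
$$\Sigma_{\rm fo}=\big(\mathbb E\,J^\top S^{-1}J\big)^{-1},\qquad \Sigma_0^*=\big(G_0^\top\Omega_0^{-1}G_0\big)^{-1}, \tag{9}$$
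with $G_0=\mathbb E\,ZJ$ and $\Omega_0=\mathbb E\,ZSZ^\top$.

Assume that $m$ has a density $\mu=g^2$. Here $g\ge0$ is smooth and compactly supported in the interior of $\{\chi=1\}$, and $\{g>0\}$ is connected. The estimator is allowed to know $\mu$.

Let $\mathcal N_\tau$ consist of all models in which $|e(X',X)|\le\tau$, the motions have density $\mu$, and the noise covariances of each pair are $\sigma_k^2\Sigma_A'$ and $\sigma_k^2\Sigma_B'$. The matrices $\Sigma_A',\Sigma_B'$ lie within distance $\tau$ of the nominal ones, and their joint law with $m$ is otherwise arbitrary. Set
$$\mathcal R'_k(\tau)=\inf_{\tilde X}\ \sup_{\mathcal N_\tau}\ \mathbb E\,\ell\big(\sqrt k\,e(\tilde X,X')/\sigma_k\big).$$

**Theorem 3.** *Under these assumptions, let $\sigma_k\to0$.*

*(a) If $k\sigma_k^2\to0$, then $\lim_{\tau\to0}\lim_k\mathcal R'_k(\tau)=\bar\ell(\Sigma_{\rm fo})$.*

*(b) If $k\sigma_k^2\to\infty$ and $\sigma_k^2\log k\to0$, then $\lim_{\tau\to0}\lim_k\mathcal R'_k(\tau)=\bar\ell(\Sigma_0^*)$. The estimator (7) attains this value.*

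*(c) $\Sigma_0^*-\Sigma_{\rm fo}$ is positive definite.*

In (b), the tolerance and the noise both tend to zero, yet the gap remains.

*Proof.* The lower bounds are proved in Appendix B.

We begin with (c). Since $\mu$ is a density, an analytic identity in $M$ that holds almost surely holds on all of $SE(3)$. Moreover, $M$ and $M^{-\top}$ average to zero over the pure rotations. Thus $Z^\top\gamma=\gamma_1+M^{-\top}\gamma_2$ vanishes almost surely only for $\gamma=0$, and $\Omega_0$ is invertible. The matrix $G_0$ has rank six by the argument following (5).

Project $S^{-1/2}J\theta$ onto the functions $S^{1/2}Z^\top\gamma$ in $L^2(\mu)$. The squared distance to the projection is $\theta^\top(\Sigma_{\rm fo}^{-1}-\Sigma_0^{*-1})\theta$. If it vanishes, then
$$S^{-1}(M-I)\theta=\gamma_1+M^{-\top}\gamma_2\quad\text{for all }M.$$
Averaging over rotations gives $\gamma_1=-S^{-1}\theta$, and $M=I$ gives $\gamma_2=S^{-1}\theta$. So $M^\top S^{-1}M\theta=S^{-1}\theta$.

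Take pure translations, for which $M\theta=\theta+\varepsilon\,t\times\theta_r$. The quantity $(M\theta)^\top S^{-1}M\theta$ is constant in $t$, which forces $\theta_r=0$. Then $(M-I)^\top S^{-1}\theta=0$ for all $t$. This says that $S^{-1}\theta$ is orthogonal to every twist with zero real part, including $\theta$. Hence $\theta=0$.

For the upper bounds, it suffices to consider sequences of models in $\mathcal N_{\tau_k}$ with $\tau_k\to0$. The expansions (8) then hold in every $L^p$, and the conditional covariance of $\xi-\eta$ tends to $S$.

By (4), $\psi/\sigma_k$ has mean exactly zero. The proof of Theorem 2(a) therefore applies with $\psi/\sigma_k$ and the rate $\sigma_k/\sqrt k$. It gives $e(\hat X_0,X_k)=O_P(\sigma_k/\sqrt k)$ and the limit law $N(0,\Sigma_0^*)$ for (7). This proves the upper bound in (b).

For (a), let $\psi'$ be the first half of $\psi$, and let $\hat J_i=\mathrm{Ad}_{a_i}-I$. Correct $\hat X_0$ by the twist
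$$-\Big(\sum_i\hat J_i^\top S^{-1}\hat J_i\Big)^{-1}\sum_i\hat J_i^\top S^{-1}\psi_i'(\hat X_0).$$
At the true parameter, each term of the last sum is the centered variable $\sigma_kJ_i^\top S^{-1}(\xi_i-\eta_i)$ plus a remainder of order $\sigma_k^2$ in $L^1$. This remainder is $o(\sigma_k/\sqrt k)$. The initial error cancels as before, and the limit law is $N(0,\Sigma_{\rm fo})$. ∎

### D. Solvers that minimize a cost

The estimator (7) does not minimize a sum of nonnegative per-pair costs. We now show that this cannot be avoided.

A *regular cost* is a measurable function $\rho(a,b;R,t)\ge0$ such that, for $(R,t)$ in any compact set, $\rho$ and its Lipschitz constant in $(R,t)$ are bounded by a polynomial in $|a|+|b|$. It *ignores the translations at $R$* if, for every $t$, the difference $\rho(a,b;R,t)-\rho(a,b;R,0)$ is almost everywhere a function of $(a_r,b_r)$ alone.

**Theorem 4.** *Fix $R$ and a regular cost that does not ignore the translations at $R$. There exist $t$ and a nondegenerate, finitely supported law of $m$ with the following property. For almost every pair $(\Sigma_A,\Sigma_B)$ of positive definite matrices, common to all measurements, no estimator $(\hat R_k,\hat t_k)$ in which $\hat t_k$ minimizes $\sum_i\rho(a_i,b_i;\hat R_k,\cdot)$ converges in probability to the true $X=(R,t)$.*

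The rotation estimate is arbitrary and may even be exact. The theorem thus covers sequential solvers [2], [3] and simultaneous ones [4], [6]. It also covers the translation step of [1], for fixed input covariances, once the $O(1/k)$ term in its weights is dropped.

*Proof.* Conjugating $b$ by the quaternion of $R$, we may assume $R=I$. Then $c_r=b_r$ and $c_d=b_d+Tb_r$, where $T=\operatorname{diag}(0,[t])=\sum_it_iT_i$. By the theorems of Rademacher and Fubini, for almost every $t$ the gradient $\nabla_t\rho$ exists at almost every $(a,b)$.

*Case 1: for one such $t$, some $\partial_i\rho$ is not of the form (3).* By Theorem 1, the mean of $\nabla_t\rho$ is nonzero for some motion and some pair of covariances. Add two motions with non-parallel axes and small weights, so that the mean stays nonzero. This mean is real-analytic in $(\Sigma_A,\Sigma_B)$, so it is nonzero for almost every pair.

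For such a pair, the expected cost is strictly smaller at some $(R,t')$ than at $(R,t)$. By continuity and the uniform law of large numbers, a fixed neighbourhood of $(R,t)$ almost surely contains no admissible $(\hat R_k,\hat t_k)$ for large $k$.

*Case 2: for almost every $t$, all the $\partial_i\rho$ are of the form (3).* We show that this is impossible. The $\partial_i\rho$ lie in a fixed finite-dimensional space of bilinear forms in $(a,b)$. Their coefficients are integrals against test functions, and so are derivatives of locally Lipschitz functions of $t$. Hence, for almost every $(a,b)$ and all $t$,
$$\rho(a,b;t)-\rho(a,b;0)=a_r^\top U(t)b_d+a_d^\top U(t)b_r+a_r^\top V(t)b_r .$$
Here $U(0)=V(0)=0$, and both $U$ and $\partial_iV-U_iT$ are skew, where $U_i=\partial_iU$. Thus $\partial_i(V+V^\top)=U_iT+TU_i$. Equality of mixed derivatives, in the sense of distributions, gives
$$U_iT_j+T_jU_i=U_jT_i+T_iU_j .$$

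Write $U_i=\begin{pmatrix}0&p_i^\top\\-p_i&[w_i]\end{pmatrix}$. The first row gives $p_i\times e_j=p_j\times e_i$. This forces $p_i=\pi_ie_i$ with $\pi_i=-\pi_j$ for $i\ne j$, so $p_i=0$.

For the lower block, use $[w][e]+[e][w]=we^\top+ew^\top-2(w\cdot e)I$. Taking traces gives $w_i\cdot e_j=w_j\cdot e_i$, and then $w_ie_j^\top+e_jw_i^\top=w_je_i^\top+e_iw_j^\top$. Comparing entries yields $w_i=\nu(t)e_i$. Finally, $\partial_jU_i=\partial_iU_j$ makes $\nu$ constant. So $U=\nu T$ and $V+V^\top=\nu T^2$.

If $\nu=0$, the cost ignores the translations. Otherwise, for almost every $(a,b)$,
$$\rho(a,b;t)+\rho(b,a;t)=\text{const}-\nu\,(t\times\vec a_r)\cdot(t\times\vec b_r).$$
For non-parallel $\vec a_r,\vec b_r$, this quadratic form in $t$ has opposite signs on their two bisectors. The left side is then unbounded below, contradicting $\rho\ge0$. ∎

## IV. Example

We evaluate (9) exactly in one case. Let $X=I$, and let the motions be uniform on the eight rotations by $\pm120^\circ$ about the diagonals of a cube centered at the origin. Take $S=\operatorname{diag}(s_1,\dots,s_6)$.

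These rotations are signed cyclic permutations with mean zero. Therefore
$$\Sigma_{\rm fo}^{-1}=S^{-1}+\mathbb E\,M^\top S^{-1}M,\qquad \Sigma_0^{*-1}=S^{-1}+\big(\mathbb E\,M^\top SM\big)^{-1}.$$
The rotation block of $\Sigma_{\rm fo}$ is the prediction of [1]. Indeed, at noise-free values, the Schur complement derived there reduces to $\sum_i(R_{A_i}-I)^\top\operatorname{diag}(s_1,s_2,s_3)^{-1}(R_{A_i}-I)/\sigma^2$.

For the rotation about the first axis, we obtain
$$(\Sigma_{\rm fo})_{11}=\Big(\frac1{s_1}+\frac1{2s_2}+\frac1{2s_3}\Big)^{-1},\qquad (\Sigma_0^*)_{11}=\Big(\frac1{s_1}+\frac2{s_2+s_3}\Big)^{-1}.$$

| $(s_1,s_2,s_3)$ | First order | Optimal | Ratio |
|---|---|---|---|
| $(1.2,\,0.4,\,1.1)$, the synthetic noise of [1] | 0.394 | 0.462 | 1.17 |
| $(1,\,1,\,0.01)$, one angle ten times more precise | 0.0194 | 0.336 | 17.3 |

The ratio is unbounded as $s_3\to0$. Both matrices are continuous in the moments of $M$, so the gap persists for smooth densities that approximate this design and satisfy the assumptions of Theorem 3.

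## V. Conclusion

For independent pairs with tapered Gaussian noise of inexactly known covariance, the optimal asymptotic covariance of $X$ is $(G^\top\Omega^{-1}G)^{-1}/k$. It is built from the twelve loop-closure residuals, and it can be attained and estimated from one dataset. At small noise, first-order propagation gives the optimum for $k\ll\sigma^{-2}$. Beyond that scale it is too optimistic, by a factor that can be arbitrarily large.

The results have limits. They are asymptotic, and no experiment is reported here. The lower bounds let every entry of the noise covariances vary between pairs, including the rotation-translation correlations. They therefore do not cover exactly known covariances, or exactly independent rotation and translation noise as assumed in [1]. Pairs that share a pose are not covered either. The minimax risk inside the window $k\sigma^2\asymp1$ remains open.

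## Appendix A: Proof of Theorem 1

Sufficiency is (4). For necessity, we work with distributions $F(a,y)$, where $a\in\mathcal Q$ and $y=\alpha+\varepsilon\beta\in\mathbb D^3$. For $u\in\mathbb D^3$, define
$$L_uF=\frac{d}{ds}F(e^{su}a,y)\Big|_{s=0},\qquad Y_u=(u\times y)^\top\partial_y,\qquad H_u=L_u+Y_u .$$
"Linear" means real-linear. We use the elementary fact that a distributional vector field with zero symmetric gradient on a convex set is affine.

**Lemma 2.** *Let $F$ be locally integrable on $\mathcal U\times\{|\alpha|<r,\ |\beta|<r\}$, with $\mathcal U\subset\mathcal Q$ open and $r\le\infty$. If $F$ is odd in $y$ and every $H_uF$ is linear in $y$, then $F$ is linear in $y$.*

*Proof.* We have $[L_u,L_v]=-2L_{u\times v}$ and $[Y_u,Y_v]=-Y_{u\times v}$, so
$$Y_{u\times v}=[H_u,H_v]+2H_{u\times v}.$$
The operators $H_u$ preserve linearity in $y$. Hence every $Y_uF$ is linear in $y$. Integrating along one-parameter groups, $F(a,Ry)-F(a,y)$ is linear in $y$ for each $R\in SO(3)$.

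Average over $R$. The average of $F(a,Ry)$ is odd in $y$. It is also even, because a half-turn about an axis orthogonal to $\alpha$ and $\beta$ sends $y$ to $-y$. So it is zero, and $F$ is linear. ∎

**Step 1: a four-term identity.** Any $a,c\in\mathcal O$ have a midpoint $m=(a+c)/\sqrt{(a+c)\cdot(a+c)}\in\mathcal O$, and $s_m$ exchanges them. For centers near $m$, the noise densities are positive near $(a,c)$. So $f$ is locally integrable.

For almost every $m$, the hypothesis says that a Laplace transform in $(\xi\xi^\top,\eta\eta^\top)$ vanishes at almost every point of an open set of inverse covariances. Its domain of absolute convergence is convex, so it converges and vanishes on that whole set. By uniqueness of Laplace transforms, the underlying signed measure is zero. The pair $(\xi\xi^\top,\eta\eta^\top)$ determines $\xi,\eta$ up to signs, and the taper is even. Therefore
$$f(a,c)+f(s_ma,c)+f(a,s_mc)+f(s_ma,s_mc)=0 \tag{10}$$
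for almost every $(m,a,c)\in\mathcal O^3$ with $s_ma,s_mc\in\mathcal O$.

**Step 2: a differential equation.** Work near a point of the diagonal. Put $w=\sqrt{1-y\cdot y}$ and $F(a,y)=f(a,(w+y)a)$. Then (10) reads
$$\sum_{\pm,\pm}f\big(e^{\pm u}m,\ (w\pm y)m\big)=0 .$$
For fixed small $u$, each term is the pullback of $f$ by a local diffeomorphism in $(m,y)$. Each term is therefore a smooth function of $u$ with values in distributions, and the identity holds for every small $u$.

At $u=0$ it says that $F$ is odd in $y$. Now replace $u$ by $su$, and write $e^{su}=C_s+S_su$, where $C_s=1+O(s^2)$ and $S_s=s+O(s^3)$. Then
$$\operatorname{vec}\big((w\pm y)e^{-su}\big)=\pm y_s-S_swu,\qquad y_s=C_sy+S_s\,u\times y .$$
By oddness, the identity becomes $\Phi(s)+\Phi(-s)=0$, where
$$\begin{aligned}\Phi(s)&=F(e^{su}m,\,y_s-S_swu)-F(e^{su}m,\,y_s+S_swu)\\&=-2s\,(wu)^\top(\partial_yF)(e^{su}m,y_s)+O(s^3).\end{aligned}$$
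The coefficient of $s^2$ gives $(wu)^\top H_u\partial_yF=0$. Since $u\times wu=0$, the order of the two derivatives may be exchanged:
$$(wu)^\top\partial_y(H_uF)=0\qquad\text{for all }u\in\mathbb D^3. \tag{11}$$

**Step 3: $H_uF$ is linear in $y$.** We have $w=w_r(1+\varepsilon\,n\cdot\beta)$, with $n=-\alpha/(1-|\alpha|^2)$. Write $H_uF=P\cdot u_r+Q\cdot u_d$, and put
$$\partial_i=\frac\partial{\partial\alpha_i},\qquad \delta_i=\frac\partial{\partial\beta_i},\qquad D_i=\partial_i+(n\cdot\beta)\,\delta_i .$$
Equation (11) splits into
$$\delta_iQ_j+\delta_jQ_i=0,\qquad D_iQ_j+\delta_jP_i=0,\qquad D_iP_j+D_jP_i=0. \tag{12}$$
The symmetric matrix $\Gamma_{ij}=\partial_in_j+\frac12n_in_j$ equals $-I$ at $\alpha=0$. Shrink the neighbourhood so that it is invertible.

By the first equation in (12), $B_{ij}=\delta_iQ_j$ is skew and independent of $\beta$. Apply $\delta_l$ to the second equation and antisymmetrize in $l,j$:
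$$2\partial_iB_{lj}=n_jB_{il}-n_lB_{ij}.$$
Apply $\partial_p$, substitute this same relation for the first derivatives, and antisymmetrize in $p,i$:
$$\Gamma_{lp}B_{ij}-\Gamma_{jp}B_{il}-\Gamma_{li}B_{pj}+\Gamma_{ji}B_{pl}=0 .$$
Contracting with $(\Gamma^{-1})_{lp}$ gives $(3-1-1)B_{ij}=0$. So $Q$ is independent of $\beta$.

The second equation now gives $P_i=P_i^0-\beta\cdot\partial_iQ$, with $P^0$ independent of $\beta$. Put $E_{ij}=\frac12(\partial_iQ_j+\partial_jQ_i)$. The third equation becomes
$$\partial_iP^0_j+\partial_jP_i^0=0,\qquad \partial_i\partial_jQ_l=-n_lE_{ij}.$$
The last relation implies $2\partial_pE_{ij}=-n_jE_{pi}-n_iE_{pj}$. Symmetry of $\partial_p\partial_i\partial_jQ_l$ in $p,i$ then gives $\Gamma_{lp}E_{ij}=\Gamma_{li}E_{pj}$. Contracting as before, $3E_{ij}=E_{ij}$, so $E=0$.

Thus $Q$ and $P^0$ are affine in $\alpha$, and $H_uF$ is affine in $y$. Being odd, it is linear.

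**Step 4: the local form of $f$.** By Lemma 2, $F$ is linear in $y=\operatorname{vec}(ca^*)$. So $f$ is locally linear in $c\in\mathbb R^8$. Since (10) is symmetric in $a$ and $c$, it is also locally linear in $a$. The eight coordinates are linearly independent, so on a product neighbourhood $f$ is a bilinear form:
$$f=a_r^\top F_1c_r+a_r^\top F_2c_d+a_d^\top F_3c_r+a_d^\top F_4c_d .$$

By (1), identity (10) becomes $f((m\cdot a)m,(m\cdot c)m)=0$. As $a$ varies near $m$, the numbers $m\cdot a$ span $\mathbb D$ over $\mathbb R$. Hence $f(\lambda m,\lambda'm)=0$ for $\lambda,\lambda'\in\{1,\varepsilon\}$. By analyticity this holds for all $m=p+\varepsilon q$ with $|p|=1$ and $q\perp p$. The four cases are
$$p^\top F_4p=0,\qquad p^\top F_2p+q^\top F_4p=0,\qquad p^\top F_3p+p^\top F_4q=0,$$
$$p^\top F_1p+p^\top F_2q+q^\top F_3p=0 .$$
Taking $q=0$ shows that all the $F_i$ are skew. Then $F_4=0$ and $F_2=F_3$. This is the form (3).

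**Step 5: from local to global.** The coefficients in (3) agree on overlaps, and $\mathcal O$ is connected. After subtracting one form (3), we may assume that $f=0$ near the diagonal.

Take $a^\circ,c^\circ\in\mathcal O$ with $a^\circ_r\ne c^\circ_r$, and let $m^\circ$ be their midpoint. Near $(m^\circ,a^\circ,c^\circ)$, the two middle terms of (10) are evaluated near the diagonal. Hence
$$f(s_ma,s_mc)=-f(a,c). \tag{13}$$
By continuity in $L^1_{\rm loc}$, this holds for every $m$ near $m^\circ$.

The right side does not depend on $m$. So, near $(c^\circ,a^\circ)$, $f$ is invariant when $s_ms_{m^\circ}$ is applied to both arguments. Differentiating in $m$ gives invariance under the infinitesimal generators $vm^{\circ\top}-m^\circ v^\top$ with $v\cdot m^\circ=0$. These and their brackets span all skew $4\times4$ dual matrices. Since the pair was arbitrary, $f$ is infinitesimally invariant under $SO(4,\mathbb D)$ on $\{a_r\ne c_r\}$.

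On this set, $(a,c)\mapsto a\cdot c$ is a submersion. The group acts transitively on pairs with a given dot product, because $a+c$ and $a-c$, once normalized, extend to an oriented orthonormal basis of $\mathbb D^4$.

The level sets in $\mathcal O^2$ are also connected. Indeed, the condition $ga^\circ,gc^\circ\in\mathcal O$ says that the first row of $g_r$ lies in an intersection of two open hemispheres, which is connected. The map from $g$ to this row is a fibre bundle with connected fibres.

Therefore $f$ is almost everywhere a function of $a\cdot c$. As $s_m$ preserves $a\cdot c$, (13) gives $f=0$. ∎

## Appendix B: Lower bounds in Theorem 3

The idea is to move a small amount of covariance from the camera to the hand, in a way that depends on the motion. This is invisible at leading order. At the next order it imitates a change of $X$.

**Step 1: a submodel.** Fix $\tau>0$. In both cases of the theorem, $ke^{-c/\sigma_k^2}\to0$ for every $c>0$. We may therefore replace the taper by $\chi_0(\sigma\xi)^2$, where $\chi_0$ is smooth, even, equal to 1 near zero and supported in a small fixed ball. This changes the law of the whole sample by $o(1)$ in total variation.

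Let $\pi$ be a law on matrices $S'$, with mean $S$ and a smooth density supported very near $S$. In particular, $0.9S\preceq S'\preceq1.1S$. Let $\Delta_1,\dots,\Delta_6$ be smooth symmetric-matrix functions of $(m,S')$, which vanish for $m$ outside a compact subset of $\{g>0\}$.

For small $s,\vartheta\in\mathbb R^6$, let the true transformation be $X'=\exp(\sigma\vartheta)X$. Draw $m\sim\mu$ and $S'\sim\pi$ independently. Then draw independent cut-off Gaussians $\xi$ and $\eta$ with covariance parameters
$$\Sigma=\Sigma_A+\sum_ls_l\Delta_l(m,S')\qquad\text{and}\qquad S'-\Sigma .$$
Set $a=e^{\sigma\xi/2}m$ and $x'bx'^*=e^{\sigma\eta/2}m$. By (P2), this model belongs to $\mathcal N_\tau$, up to the change of taper.

The data are equivalent to $(a,y)$, where $y=2\operatorname{vec}(xbx^*a^*)/\sigma$ uses the fixed center $X$. At $\sigma=0$ we have $a=m$ and $y=\eta-\xi+J\vartheta$.

**Step 2: differentiability.** As hidden variables, take $S'$ and
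$$\zeta=(\Sigma-\Sigma S'^{-1}\Sigma)^{-1/2}\,(\xi+\Sigma S'^{-1}y),$$
where $\Sigma$ is now evaluated at $(a,S')$. Let $r(\sigma,s,\vartheta)$ be the root density of $(a,y,S',\zeta)$ with respect to $da\,dy\,d\pi\,d\zeta$.

This is a smooth $L^2$-valued function near $(0,0,0)$. To see it, note that $m=e^{-\sigma\xi/2}a$ and that $\xi$ is linear in $(y,\zeta)$. On the support of the cutoffs, the implicit function theorem gives $\eta=\sigma^{-1}\Psi(a,\sigma\xi,\sigma y,\sigma\vartheta)$, with $\Psi$ smooth and $\Psi(a,0,0,0)=0$. So the change of variables is smooth through $\sigma=0$, with polynomially bounded derivatives and a Jacobian bounded away from zero. Moreover, $|y|+|\zeta|\le C(1+|\xi|+|\eta|)$. Every derivative of $r$ therefore has compact support in $a$ and Gaussian decay in $(y,\zeta)$.

Write $\varphi_{S'}$ for the centered normal density with covariance $S'$. Gaussian conditioning gives
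$$r(0,s,0)^2=\mu(a)\,\varphi_{S'}(y)\,\varphi_I(\zeta),$$
which does not depend on $s$. Consequently
$$r(\sigma,s,\vartheta)-r(\sigma,0,0)=\sigma s^\top\partial_\sigma\partial_sr(0)+\vartheta^\top\partial_\vartheta r(0)+o(\sigma|s|+|\vartheta|).$$
Both derivatives on the right vanish where $g(a)=0$.

Take $\vartheta=h/\sqrt k$ and $s=h/(\sigma_k\sqrt k)$. The condition $k\sigma_k^2\to\infty$ ensures $s\to0$, so Lemma 1 applies.

**Step 3: the observed score.** Put $p=\int\varphi_{S'}\,d\pi$. The observed score is $v_0+(v_{\Delta_1},\dots,v_{\Delta_6})^\top$, where $v_0=-J^\top\nabla\log p(y)$ comes from $\vartheta$.

To find $v_\Delta$, set $\vartheta=0$ and $y_0=\eta-\xi$. Then $y=y_0+\frac\sigma2\,\xi\times y_0+O(\sigma^2)$. For a test function $F$, Gaussian integration by parts gives
$$\partial_\sigma\mathbb EF(a,y)\big|_{\sigma=0}=\tfrac12\mathbb E\,(H_\xi F)(m,y_0)=-\tfrac12\mathbb E\sum_{i,j}\Sigma_{ij}\,(\partial_{y_j}H_iF)(m,y_0).$$
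Here $H_i$ is the operator $H_u$ for the $i$-th basis vector of $\mathbb R^6$. The law of $(m,S',y_0)$ does not depend on $s$. Differentiating in $s$ therefore yields
$$\mathbb E\,Fv_\Delta=-\tfrac12\mathbb E\sum_{i,j}\Delta_{ij}\,\partial_{y_j}H_iF. \tag{14}$$
Thus $v_\Delta$ is linear in $\Delta$. Like $v_0$, it is odd in $y$.

**Step 4: the functions orthogonal to all $v_\Delta$.** Let $f\in L^2(\mu p)$ be odd in $y$ and orthogonal to every $v_\Delta$. We claim that $f$ is a linear combination of the components of $Zy$.

Fix a test tensor $\Delta(m)$, and consider the even distribution
$$D(y)=\sum_{i,j}\int\Delta_{ij}(a)\,\mu(a)\,\partial_{y_j}H_if(a,y)\,da .$$
By the bounds on $S'$ and the Cauchy–Schwarz inequality, $D\varphi_{S'}$ is a finite sum of derivatives of functions having all exponential moments.

Multiply $\Delta(m)$ by arbitrary smooth functions of $S'$. Then (14) gives $\langle D,\varphi_{S'}\rangle=0$ on an open set of matrices $S'$. Differentiating in $S'^{-1}$, all even moments of $D\varphi_{S'}$ vanish. The odd moments vanish by parity. The Fourier transform of $D\varphi_{S'}$ is entire, so $D=0$. Therefore
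$$\partial_{y_j}H_if+\partial_{y_i}H_jf=0\qquad\text{on }\{g>0\}\times\mathbb R^6. \tag{15}$$

Each $H_if$ is thus affine and odd in $y$, hence linear. By Lemma 2, $f=\omega(a)^\top y$. Equation (15) reduces to $L_u(\omega^\top u)=0$ for all $u$.

This is the Killing equation of the bi-invariant pseudo-Riemannian metric $(u\cdot v)_d$ on $\mathcal Q$, whose geodesics are the curves $e^{su}a$. The equation is overdetermined elliptic, so its solutions are smooth. On a connected open set, a Killing field is determined by its value and its covariant derivative at one point [24, Ch. 9].

That derivative is skew for the metric. It is also skew for the Ricci tensor, which is parallel and preserved by the flow. The Ricci tensor is a nonzero multiple of $(u\cdot v)_r=(\varepsilon u\cdot v)_d$. An endomorphism that is skew for both forms commutes with $\varepsilon$, and so is a skew $3\times3$ dual matrix. The solution space therefore has dimension at most $6+6$.

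The twelve components of $Zy$ are linearly independent. They are solutions, because $L_uu=0$ and $L_u(\mathrm{Ad}_a^{-1}u)=0$. This proves the claim.

**Step 5: conclusion.** We have $\mathbb E\,(Zy)v_0^\top=G_0$ and $\mathbb E\,(Zy)(Zy)^\top=\Omega_0$. So $v_0-G_0^\top\Omega_0^{-1}Zy$ is odd and orthogonal to $Zy$. By Step 4, its components lie in the closure of the space of the $v_\Delta$.

We can thus choose $\Delta_1,\dots,\Delta_6$ so that the observed score is arbitrarily close to $G_0^\top\Omega_0^{-1}Zy$, whose covariance is $\Sigma_0^{*-1}$. Lemma 1 gives $\liminf_k\mathcal R'_k(\tau)\ge\bar\ell(\Sigma_0^*)$ for every small $\tau>0$. This is the lower bound in (b).

For (a), use Steps 1–3 with $s=0$ and $\pi$ concentrated at $S$. The observed score is $J^\top S^{-1}y$, whose covariance is $\Sigma_{\rm fo}^{-1}$. ∎

## References

[1] H. Nguyen and Q.-C. Pham, "On the covariance of X in AX = XB," *IEEE Trans. Robotics*, vol. 34, 2018. arXiv:1706.03498.

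[2] R. Y. Tsai and R. K. Lenz, "A new technique for fully autonomous and efficient 3D robotics hand/eye calibration," *IEEE Trans. Robotics and Automation*, vol. 5, 1989.

[3] F. C. Park and B. J. Martin, "Robot sensor calibration: solving AX = XB on the Euclidean group," *IEEE Trans. Robotics and Automation*, vol. 10, 1994.

[4] R. Horaud and F. Dornaika, "Hand-eye calibration," *Int. J. Robotics Research*, vol. 14, 1995.

[5] K. Daniilidis, "Hand-eye calibration using dual quaternions," *Int. J. Robotics Research*, vol. 18, 1999.

[6] A. Dekel, L. Härenstam-Nielsen, and S. Caccamo, "Optimal least-squares solution to the hand-eye calibration problem," in *Proc. CVPR*, 2020.

[7] J. Brookshire and S. Teller, "Extrinsic calibration from per-sensor egomotion," in *Robotics: Science and Systems VIII*, 2012.

[8] J. Ha, "Probabilistic framework for hand-eye and robot-world calibration AX = YB," *IEEE Trans. Robotics*, vol. 39, 2023.

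[9] M. Ulrich and M. Hillemann, "Uncertainty-aware hand-eye calibration," *IEEE Trans. Robotics*, vol. 40, 2024.

[10] Y. Chen, X. Li, H. Zhao, Y. Hong, G. Xia, J. Zhang, and H. Ding, "Optimal uncertainty-aware calibration for the AX=YB problem," arXiv:2605.04809, 2026.

[11] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[12] N. Chernov and C. Lesort, "Statistical efficiency of curve fitting algorithms," *Computational Statistics & Data Analysis*, vol. 47, 2004.

[13] A. Al-Sharadqah and N. Chernov, "Error analysis for circle fitting algorithms," *Electronic J. Statistics*, vol. 3, 2009.

[14] S. Amari and M. Kawanabe, "Information geometry of estimating functions in semi-parametric statistical models," *Bernoulli*, vol. 3, 1997.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

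[16] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, 1982.

[17] G. Chamberlain, "Asymptotic efficiency in estimation with conditional moment restrictions," *J. Econometrics*, vol. 34, 1987.

[18] D. Condurache and A. Burlacu, "Orthogonal dual tensor method for solving the AX = XB sensor calibration problem," *Mechanism and Machine Theory*, vol. 104, 2016.

[19] T. Chang, "Spherical regression with errors in variables," *Annals of Statistics*, vol. 17, 1989.

[20] T. Fissler and J. F. Ziegel, "Higher order elicitability and Osband's principle," *Annals of Statistics*, vol. 44, 2016.

[21] T. D. Barfoot and P. T. Furgale, "Associating uncertainty with three-dimensional poses for use in estimation problems," *IEEE Trans. Robotics*, vol. 30, 2014.

[22] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Annals of Statistics*, vol. 16, 1988.

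[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[24] B. O'Neill, *Semi-Riemannian Geometry with Applications to Relativity*. Academic Press, 1983.
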